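\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ha}{\mathcal{H}}

\begin{document}
\title[Spurious solutions and a sharp uniqueness threshold]{The fixed point equation for spectra of sparse random graphs: spurious solutions and a sharp uniqueness threshold}
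\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limiting spectral measure of a sparse inhomogeneous Erd\H{o}s--R\'enyi graph, with bounded continuous kernel $f$ and sparsity parameter $\lambda$, is described by a nonlinear integral equation depending on a spectral parameter $z$. Avena, Hazra and Malhotra state that this equation has a unique solution in a Banach space of analytic functions. We show that uniqueness at a fixed $z$ fails, already for $f\equiv1$ and large $\lambda$, and we determine how much of it survives. Call a solution admissible if it obeys the natural a priori bound on its real part. For every kernel, the admissible solution is unique when $\Im z\ge C(f)\lambda^{-1/4}$. For $f\equiv1$ and bounded $\Re z$, the exact threshold is $(\alpha_*+o(1))\lambda^{-1/4}$ as $\lambda\to\infty$, where $\alpha_*=0.6366\ldots$ comes from the first complex zero of the complementary error function. For small $|\Re z|$, the exponent $1/4$ is also optimal for every block kernel whose matrix is invertible and has positive entries. For one such kernel, uniqueness fails even under the a priori bound on the modulus of the solution.
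\end{abstract}
\keywords{inhomogeneous random graph, Stieltjes transform, Rodgers--Bray equation, non-uniqueness}
\subjclass[2020]{05C80, 60B20, 45G10, 33B20}
\maketitle
\tableofcontents

\section{\bf Introduction}

For random graphs of diverging degree, the limiting spectrum of the scaled adjacency matrix is governed by the quadratic equation $-1/m=z+T_fm$, where $T_f$ is the integral operator of the connectivity kernel $f$. At each single point $z$ of the upper half-plane $\C^+$, this equation has exactly one solution with positive imaginary part (\cite{HRS,AEK}). A sign condition is therefore enough to recognise the correct solution, however close $z$ is to the real axis.

When the mean degree stays bounded, the quadratic equation is replaced by an integral equation with a Bessel kernel and an exponential nonlinearity. For homogeneous graphs it was found by \cite{RB}, rederived by \cite{FM}, and established rigorously by \cite{KSV}. Its history is reviewed in \cite{Evnin}. \cite{AHM} extended it to inhomogeneous graphs. Their Theorem~2.9 describes the limit, for $z\in\C^+$, as the unique solution in a Banach space $\Ba$. They also propose the equation as a tool for finer questions, such as rates of convergence, which require $z$ near the real axis.

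The uniqueness proofs that we know all proceed in two steps: a contraction argument far from the real axis, followed by analytic continuation in $z$. This is the method of \cite{KSV} and \cite{AHM}. In the same spirit, \citet[Theorem~1.9]{BGM} characterise the solution of the homogeneous equation among functions that are analytic in $z$ on all of $\C^+$ and satisfy a sign condition on the real part. \cite{BL} prove uniqueness for the associated recursive distributional equation among laws of holomorphic functions on $\C^+$. These results concern whole families of solutions indexed by $z$. They do not say whether the equation and the sign condition determine the solution at one given $z$ near the real axis. That is the property behind a stability estimate at a fixed $z$. It is also relevant when the equation is solved numerically point by point, as in \cite{AE}. In this article we show that it holds down to $\Im z$ of order $\lambda^{-1/4}$ and in general no further.

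{\bf Brief summary of the results.} Theorem~\ref{thm:spurious} constructs a second solution in $\Ba$ for $f\equiv1$, at any given $z\in\C^+$, once $\lambda$ is large. So the uniqueness assertion of \citet[Theorem~2.9]{AHM} is false when it is read at a fixed $z$. Their formula for the Stieltjes transform, and the characterisations by analytic families recalled above, are not affected. Theorem~\ref{thm:unique} shows that the sign condition restores uniqueness for $\Im z\ge C(f)\lambda^{-1/4}$, for every bounded continuous kernel. By comparison, the contraction argument requires $\Im z$ of order at least one. Theorem~\ref{thm:sharp} gives the exact threshold $(\alpha_*+o(1))\lambda^{-1/4}$ for $f\equiv1$ and bounded $\Re z$. Theorem~\ref{thm:block} gives a lower bound of the same order, for small $|\Re z|$, for all block kernels with an invertible matrix of positive entries. It also shows that the a priori bound on the modulus of the solution does not exclude the second solution.

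{\bf Outline.} Section~\ref{sec:setting} contains the equation, the results and some examples. In Section~\ref{sec:construct} we build the spurious solutions around an explicit oscillating Gaussian. Section~\ref{sec:unique} proves uniqueness and the matching upper bound on the threshold. The Appendix locates the zero that defines $\alpha_*$. All numerical inequalities in the proofs can be checked by hand.

\section{\bf Setting and Main results}\label{sec:setting}

\subsection{\bf Model}
Vertices $i,j\in\{1,\dots,N\}$, with deterministic weights $w_i,w_j\ge0$, are joined independently with probability $\lambda f(w_i,w_j)/N\wedge1$. We assume the following throughout.
\begin{itemize}
\item[\bf A.1] {\bf Kernel:} $f:[0,\infty)^2\to[0,\infty)$ is symmetric, bounded and continuous.
\item[\bf A.2] {\bf Weights:} the empirical law of the weights converges weakly to a probability measure $\mu_w$.
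\end{itemize}
We write
\[
T_fg(x)=\int f(x,y)g(y)\,\mu_w(\mathrm dy),\qquad d_f=T_f1,\qquad D_f=\sup_xd_f(x),
\]
and $\|T_f\|$ for the operator norm on $L^2(\mu_w)$. The empirical spectral distribution of the adjacency matrix divided by $\sqrt\lambda$ converges to a measure $\mu_\lambda$ \citep[Theorem~2.7]{AHM}. For $z=E+\ii\eta\in\C^+$, the fixed point equation is
\begin{equation}\label{eq:FP}
\phi(x,u)=d_f(x)-\int f(x,y)\left(\sqrt u\int_0^\infty\frac{J_1(2\sqrt{uv})}{\sqrt v}\,\e^{\ii vz+\lambda(\phi(y,v/\lambda)-d_f(y))}\dd v\right)\mu_w(\mathrm dy),
\end{equation}
where $x,u\ge0$ and $J_k$ denotes the Bessel function of the first kind. The space $\Ba$ consists of the analytic functions on $[0,\infty)^2$ for which
\[
\|\phi\|_\Ba=\sup_{x,u\ge0}\frac{|\phi(x,u)|}{\sqrt{1+u}}<\infty .
\]
Each solution proposes the value
\begin{equation}\label{eq:S}
S[\phi]=\ii\iint\e^{\ii vz+\lambda(\phi(y,v/\lambda)-d_f(y))}\dd v\,\mu_w(\mathrm dy)
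\end{equation}
for the Stieltjes transform of $\mu_\lambda$ at $z$; see \citet[Corollary~2.10]{AHM}.

\begin{definition}[Admissible solutions]
A \emph{solution at $z$} is a continuous function $\phi$ with $\|\phi\|_\Ba<\infty$ that satisfies \eqref{eq:FP}. It is \emph{admissible} if $\Re\phi(x,u)\le d_f(x)$ for all $x,u\ge0$. The \emph{uniqueness threshold} is
\[
\eta_c(\lambda,E)=\sup\{\eta>0:\text{ there is more than one admissible solution at }E+\ii\eta\},
\]
with $\sup\emptyset=0$.
\end{definition}

Admissibility is the sign condition used by \cite{BGM}.

\medskip\noindent{\bf The physical solution.}
Consider the branching process in which a vertex of type $x$ has children whose types form a Poisson process of intensity $\lambda f(x,y)\mu_w(\mathrm dy)$. Give each edge the weight $\lambda^{-1/2}$. For a root of type $x$, let $G_x(z)$ be the limit as $n\to\infty$ of the root entry of the resolvent of the first $n$ generations. The limit exists almost surely on $\C^+$: successive differences decay geometrically in $L^1$ when $\eta^2>D_f$, and Vitali's theorem applies. As in \cite{BL}, $-1/G_x$ equals $z$ plus $\lambda^{-1}$ times the sum of the corresponding variables of the children. Put
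\[
\phi^*_z(x,u)=\int f(x,y)\,\E\big[\e^{\ii uG_y(z)}\big]\,\mu_w(\mathrm dy).
\]
The exponential formula for Poisson processes gives $\E[\e^{-\ii v/G_x}]=\e^{\ii vz+\lambda(\phi_z^*(x,v/\lambda)-d_f(x))}$. The identity
\[
\e^{\ii uG}=1-\sqrt u\int_0^\infty\frac{J_1(2\sqrt{uv})}{\sqrt v}\,\e^{-\ii v/G}\dd v,\qquad G\in\C^+,
\]
then shows that $\phi_z^*$ solves \eqref{eq:FP}. This is the solution that describes $\mu_\lambda$, and we call any other solution \emph{spurious}. We have
\begin{equation}\label{eq:apriori}
|\phi^*_z(x,u)|\le d_f(x),\qquad d_f(x)-\Re\phi^*_z(x,2u)\le4\big(d_f(x)-\Re\phi^*_z(x,u)\big).
\end{equation}
The second inequality holds because $3-4\Re w+\Re w^2=2(1-\Re w)^2+1-|w|^2\ge0$ for $|w|\le1$. By the first, an admissible solution exists at every $z$.

\subsection{\bf Main Results}
For $\Re a>0$ let
\begin{equation}\label{eq:F}
F(a)=\int_0^\infty\e^{-as-\ii s^2/2}\dd s .
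\end{equation}
This function vanishes exactly when $\erfc(a/(1+\ii))=0$. By Lemma~\ref{lem:zero}, it has a unique zero of largest real part, which we denote by
\[
a_*=\alpha_*-\ii\gamma_* .
\]
The table of zeros of $\erfc$ in \cite{FCC} gives $\alpha_*=0.6366\ldots$ and $\gamma_*=3.3462\ldots$. The proofs use only the bounds of Lemma~\ref{lem:zero}.

\begin{theorem}[Spurious solutions]\label{thm:spurious}
Let $f\equiv1$. There is $c>0$ such that the following holds for all $R,\delta>0$ and all $\lambda\ge\lambda_0(R,\delta)$. At every $z=E+\ii\eta$ with $|z|<R$ and $\eta>\e^{-c\lambda}$, equation \eqref{eq:FP} has a spurious solution $\phi^\sharp_z\in\Ba$ with the following properties.
\begin{itemize}
\item[(a)] It is bounded, does not depend on $x$, extends to an entire function of $u$, and is holomorphic in $z$ for $E\ne0$.
\item[(b)] It is admissible if $\eta\le(\alpha_*-\delta)\lambda^{-1/4}$.
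\item[(c)] Uniformly in $z$, we have $S[\phi^\sharp_z]=-z+\ii a_*\lambda^{-1/4}+O(\lambda^{-1/2})$ if $E\ge0$. If $E<0$, the same holds with $\overline{a_*}$ in place of $a_*$.
\end{itemize}
\end{theorem}

The next result is in the opposite direction. It needs no lower bound on $f$ and no restriction on $\lambda$ or $E$.

\begin{theorem}[Uniqueness for every kernel]\label{thm:unique}
There is an absolute constant $C_0$ such that $\phi_z^*$ is the only admissible solution at $z=E+\ii\eta\in\C^+$ in each of the following cases:
\begin{itemize}
\item[(a)] $\eta\ge C_0(D_f/\lambda)^{1/4}$;
\item[(b)] $\lambda\|T_f\|\le1$.
\end{itemize}
\end{theorem}

Condition (b) is the criterion of \cite{BJR} for the absence of a giant component. In the homogeneous case, the constant in Theorem~\ref{thm:spurious}(b) is the best possible.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $f\equiv1$. Uniformly for $E$ in bounded sets,
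\[
\lim_{\lambda\to\infty}\lambda^{1/4}\,\eta_c(\lambda,E)=\alpha_* .
\]
\end{theorem}

We now turn to inhomogeneous examples. Let $(f_{lm})$ be a symmetric invertible $n\times n$ matrix with positive entries, and let $\mu_w=\sum_{l=1}^n\pi_l\delta_l$ with all $\pi_l>0$. We extend the matrix to a kernel by
\begin{equation}\label{eq:block}
f(x,y)=\sum_{l,m}e_l(x)f_{lm}e_m(y),\qquad e_l(x)=\frac{\prod_{m\ne l}(x-m)^2}{\sum_{l'}\prod_{m\ne l'}(x-m)^2},
\end{equation}
and call this a \emph{nondegenerate block kernel}. The $e_l$ are nonnegative, sum to one and satisfy $e_l(m)=\delta_{lm}$. The kernel is bounded, Lipschitz and real analytic, so it meets all the assumptions of \cite{AHM}. The case $n=1$, $f_{11}=1$ is $f\equiv1$.

\begin{theorem}[Block kernels]\label{thm:block}
\leavevmode
\begin{itemize}
\item[(a)] For every nondegenerate block kernel there is $c>0$ such that, for all large $\lambda$, an admissible spurious solution $\phi_z^\sharp\in\Ba$ exists whenever $|E|\le c$ and $\e^{-c\lambda}<\eta\le c\lambda^{-1/4}$. In particular, $\eta_c(\lambda,E)$ is of exact order $\lambda^{-1/4}$ for $|E|\le c$.
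\item[(b)] There is a nondegenerate block kernel for which these solutions also satisfy $|\phi_z^\sharp(x,u)|\le d_f(x)$ for all $x,u\ge0$.
\end{itemize}
\end{theorem}

\begin{remark}
The solutions in (b) lie in the ball $\|\phi\|_\Ba\le\sup f$, on which \cite{AHM} apply the contraction principle for large $\eta$. Below the scale $\lambda^{-1/4}$, the equation at one point and the bound $|\phi|\le d_f$ therefore do not in general identify $\phi_z^*$. Some further input is needed, such as continuity in $z$ or the probabilistic representation. For $f\equiv1$ we do not claim that $|\phi_z^\sharp|\le1$.
\end{remark}

\subsection{\bf Examples}\leavevmode

\noindent{\bf Example 1: Homogeneous graph.} For the unscaled adjacency matrix of $G(N,\lambda/N)$, the threshold lies at height $(\alpha_*+o(1))\lambda^{1/4}$, which grows with the degree. The admissible spurious solution has $\Im S[\phi_z^\sharp]=\alpha_*\lambda^{-1/4}-\eta+O(\lambda^{-1/2})$. It thus reports a positive but vanishing density of states, even in the bulk of the semicircle law.

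\smallskip\noindent{\bf Example 2: Two communities.} A stochastic block model with two communities and positive rates is covered by Theorem~\ref{thm:block}(a) as soon as $f_{11}f_{22}\ne f_{12}^2$.

\smallskip\noindent{\bf Example 3: Chung--Lu graph.} If $f(x,y)=r(x)r(y)$, Theorem~\ref{thm:unique} applies with $D_f=\sup r\cdot\int r\dd\mu_w$ and $\|T_f\|=\int r^2\dd\mu_w$. We prove no lower bound on $\eta_c$ for nonconstant $r$.

\section{\bf Spurious solutions: Proof of Theorems \ref{thm:spurious} and \ref{thm:block}}\label{sec:construct}

\subsection{\bf Rescaling the equation}
Let $j(t)=J_1(2\sqrt t)/\sqrt t=\sum_{k\ge0}(-t)^k/(k!(k+1)!)$. We use the standard facts
\begin{equation}\label{eq:bessel}
(tj(t))'=J_0(2\sqrt t),\qquad(tj(t))''=-j(t),\qquad|J_0|,\,|j|,\,|j'|\le1\ \text{ on }[0,\infty).
\end{equation}
For a continuous and exponentially decaying function $h$, put
\[
I_k=\int_0^\infty s^kh(s)\dd s,\qquad\K h(t)=t\int_0^\infty j(ts)h(s)\dd s,\qquad\Ha h(t)=\int_0^\infty J_0(2\sqrt{ts})h(s)\dd s .
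\]
Then $\K h$ is entire, and for $t\ge0$,
\begin{equation}\label{eq:K1}
\K h(t)=\sum_{k\ge0}\frac{(-1)^kI_k\,t^{k+1}}{k!(k+1)!},\qquad|(\K h)^{(k+1)}(t)|\le\int_0^\infty s^k|h(s)|\dd s\quad(k=0,1,2).
\end{equation}
Moreover,
\begin{equation}\label{eq:K2}
(\K h)'=\Ha h,\qquad\K h=h(0)+\Ha(h'),
\end{equation}
where the second identity is an integration by parts, valid for $h\in C^1$ with $h'\in L^1$. By Plancherel's theorem for the Hankel transforms of orders $0$ and $1$, the map $\Ha$ is an isometry of $L^2(\mathrm dt)$ and $\K$ is an isometry of $L^2(\mathrm dt/t)$.

Given a scale $L>0$, set
\begin{equation}\label{eq:scale}
\ep=\frac{L^2}\lambda,\qquad\xi=Lz,\qquad T=\frac{L^4}\lambda T_f,\qquad h_x(s)=\e^{\ii\xi s+\lambda(\phi(x,Ls/\lambda)-d_f(x))}.
\end{equation}
The substitution $v=Ls$ turns \eqref{eq:FP} into
\begin{equation}\label{eq:scaled}
\phi(\cdot,t/L)=d_f-T_f\K h(t).
\end{equation}
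Hence, for a solution,
\begin{equation}\label{eq:h}
h=\e^X,\qquad X(s)=\ii\xi s-\ep^{-2}\,T\K h(\ep s).
\end{equation}
Here $T$ acts on the type $x$ and $\K$ acts on the other variable.

The following formal computation motivates the construction. Take $f\equiv1$ and $L=\lambda^{1/4}$, so that $T=1$. Then $X(s)=-as-bs^2/2+O(\ep s^3)$, with $I_0=\ep(a+\ii\xi)$ and $b=-I_1$. If $a$ stays bounded as $\ep\to0$, the first relation becomes $I_0=0$. The identity $aI_0+bI_1=1$ then forces $b^2=-1$, and for $b=\ii$ we obtain $F(a)=0$. To turn this into a solution we must control $h$ for $s$ of order $1/\ep$, where $X$ is of order $\lambda$. The next lemma provides the sign that is needed there.

\subsection{\bf The limiting profile}
Let $h_*(s)=\e^{-a_*s-\ii s^2/2}$ and $\psi=1-\K h_*$. The moments of $h_*$ satisfy $I_0=0$. Integration by parts gives $a_*I_0+\ii I_1=1$ and $a_*I_k+\ii I_{k+1}=kI_{k-1}$ for $k\ge1$. With $\omega=-a_*^2=\omega_1+\ii\omega_2$, this yields
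\begin{equation}\label{eq:moments}
\begin{gathered}
I_1=-\ii,\qquad I_2=a_*,\qquad I_3=-\ii\omega-2,\qquad I_4=a_*(\omega-5\ii),\\
I_5=-\ii\big((\omega-4.5\ii)^2+12.25\big),\qquad I_6=a_*\big((\omega-7\ii)^2+16\big).
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{eq:psi0}
\psi(t)=1-\frac{\ii t^2}2-\frac{a_*t^3}{12}+O(t^4)\qquad(t\to0).
\end{equation}

\begin{lemma}[Sign of the profile]\label{lem:profile}
There is $c>0$ such that, for all $t\ge0$,
\[
\Re\psi(t)\le1-c\min(t^3,1)\qquad\text{and}\qquad|\psi(t)|\le\e^{-ct}+0.72 .
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_*$ and $\gamma=\gamma_*$. Lemma~\ref{lem:zero} gives
\[
0.59\le\alpha\le0.7,\quad3.29\le\gamma\le3.42,\quad|a_*|\le3.48,\quad10.5\le\omega_1\le11.21,\quad4.04\le\omega_2\le4.55 .
\]

\emph{Step 1: $0<t\le2.4$.} By \eqref{eq:moments},
\begin{gather*}
\Re I_2=\frac{\omega_2}{2\gamma}\ge\frac{\omega_2}{6.84},\qquad\Re I_3=\omega_2-2,\\
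\Re I_4=\alpha\omega_1-\gamma(5-\omega_2)>0,\qquad\Re I_5=\omega_1(2\omega_2-9)\le1.13 .
\end{gather*}
Also $|I_5|\le139$ and $|I_6|\le524$. The numbers $u_k=|I_k|/k!$ satisfy $u_{k+1}\le(3.48u_k+u_{k-1})/(k+1)$, with $u_5\le1.16$ and $u_6\le0.73$. Hence $u_k\le0.73$ for all $k\ge6$. The series in \eqref{eq:K1} now gives
\begin{align*}
\frac{1-\Re\psi(t)}{t^3}&\ge\left(\frac{\omega_2}{82.08}-\frac{\omega_2-2}{60}\right)-\frac{1.13\cdot2.4^3}{86400}-0.73\sum_{k\ge6}\frac{2.4^{k-2}}{(k+1)!}\\
&\ge0.0129-0.0002-0.007>0.005 .
\end{align*}
Here the bracket is smallest at $\omega_2=4.55$, and consecutive terms of the sum have ratio at most $0.3$.

\emph{Step 2: comparison with an exponential.} Put $\tau=1/(2\alpha)$ and $\nu=a_*+\ii\tau=\alpha-\ii(\gamma-\tau)$. By \eqref{eq:K2}, $\psi=\Ha[(a_*+\ii s)h_*]$ and $\psi'=-\Ha h_*$. So $g=\psi+\nu\psi'$ equals $\Ha[\ii(s-\tau)h_*]$, and Plancherel's theorem gives
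\[
\|g\|_{L^2}^2=\int_0^\infty(s-\tau)^2\e^{-s/\tau}\dd s=\tau^3 .
\]
Since $\psi(0)=1$, we have $\psi(t)=\e^{-t/\nu}+\nu^{-1}\int_0^t\e^{-(t-t')/\nu}g(t')\dd t'$. Write $t/\nu=(\varrho+\ii)\vartheta$, where $\vartheta=t(\gamma-\tau)/|\nu|^2$ and $\varrho=\alpha/(\gamma-\tau)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:energy}
\big|\psi(t)-\e^{-(\varrho+\ii)\vartheta}\big|\le\tau^2\sqrt{1-\e^{-2\varrho\vartheta}} .
\end{equation}
We have $\tau^2\le0.72$ and $2.44\le\gamma-\tau\le2.71$, so $\varrho\ge0.215$ and $\vartheta\ge0.345\,t$. This proves the bound on $|\psi|$.

\emph{Step 3: $t\ge2.4$.} Now $\vartheta\ge0.82$. If $\vartheta\le\pi/2$, then $\sin\vartheta\ge0.73$, and \eqref{eq:energy} and Cauchy--Schwarz give
\[
\Re\psi(t)\le\e^{-\varrho\vartheta}\cos\vartheta+\tau^2\sqrt{1-\e^{-2\varrho\vartheta}}\le\sqrt{\cos^2\vartheta+\tau^4}\le\sqrt{1-0.73^2+0.72^2}<1 .
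\]
On $[\pi/2,\infty)$, the function $\e^{-0.215\vartheta}\cos\vartheta$ is largest at $2\pi-\arctan0.215>6$. So for $\vartheta\ge\pi/2$ we get $\Re\psi(t)\le\e^{-1.29}+0.72<0.996$.
\end{proof}

\subsection{\bf From the profile to an exact solution}
Fix a nondegenerate block kernel and take $L=\lambda^{1/4}$ in \eqref{eq:scale}. Then
\[
\ep=\lambda^{-1/2},\qquad\xi=z/\sqrt\ep,
\]
and on the support of $\mu_w$ the operator $T$ is the invertible matrix $T_{lm}=f_{lm}\pi_m$. Products, functions and inequalities of vectors in $\C^n$ are understood coordinatewise, and scalars are identified with constant vectors. Let $d=T1$. By \eqref{eq:block} and \eqref{eq:scaled}, the function
\begin{equation}\label{eq:phisharp}
\phi^\sharp(x,u)=\sum_le_l(x)\Phi_l(\lambda^{1/4}u)
\end{equation}
is a solution whenever $\Phi:[0,\infty)\to\C^n$ is bounded, continuous and satisfies
\begin{equation}\label{eq:Phi}
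\Phi=d-T\K h,\qquad h(s)=\exp\big(\ii\xi s+\ep^{-2}(\Phi(\ep s)-d)\big).
\end{equation}

Choose $\sigma\in(0,\infty)^n$ with
\begin{equation}\label{eq:sigma}
T\sigma^{-2}=\sigma^2 .
\end{equation}
This is the classical symmetric matrix scaling. One can take for $\sigma^{-2}$ a minimiser of $\frac12\sum_{l,m}\pi_lT_{lm}y_ly_m-\sum_l\pi_l\log y_l$ over $y\in(0,\infty)^n$. Define
\[
\alpha_T=\alpha_*\min_l\sigma_l,\qquad h^0(s)=h_*(\sigma s),\qquad\Psi(t)=d-T\K h^0(t)=T\psi(t/\sigma).
\]
By \eqref{eq:psi0} and \eqref{eq:sigma}, we have $\Psi(0)=d$, $\Psi'(0)=0$ and $\Psi''(0)=-\ii\sigma^2$. By \eqref{eq:K1}, $\Psi''$ and $\Psi'''$ are bounded. By Lemma~\ref{lem:profile}, $\Psi$ is bounded and there is $c_0>0$ with
\begin{equation}\label{eq:Psi}
\Re\Psi(t)-d\le-c_0\min(t^3,1).
\end{equation}

We also need the linearised equations for the first two Taylor coefficients of the exponent. For $A,B\in\C^n$ let $\ell_k=-\int_0^\infty s^k(As+Bs^2/2)h^0(s)\dd s$. By \eqref{eq:moments},
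\[
\ell_0=\ii\sigma^{-2}A-\tfrac12a_*\sigma^{-3}B,\qquad\ell_1=\ii a_*\sigma^{-1}\ell_0+\sigma^{-4}B .
\]
The linear map
\[
\mathcal L(A,B)=(T\ell_0,\;B+T\ell_1)
\]
is invertible. Indeed, $\mathcal L(A,B)=0$ gives $\ell_0=0$ and $T(\sigma^{-4}B)=-B$. The matrix $T\operatorname{diag}(\sigma^{-4})$ has positive entries and fixes the positive vector $\sigma^2$, so by Perron's theorem $-1$ is not an eigenvalue. Thus $B=0$, and then $A=0$. We set $(A_1,B_1)=\mathcal L^{-1}(\ii,0)$. For $f\equiv1$ we have $\sigma=1$ and $B_1=a_*/2$.

\begin{proposition}[Exact solution]\label{prop:exact}
Fix $R>0$ and $0<\theta\le\min(c_0/3,\alpha_T/2)$. For all large $\lambda$ and all $z$ in the open set
\[
\mathcal Z=\big\{|z|<R,\ \ \eta>\e^{-c_0\lambda/16},\ \ \Re(zB_1)>-\theta\big\},
\]
equation \eqref{eq:Phi} has a solution $\Phi$ that is entire in $t$ and holomorphic in $z$. Uniformly in $z\in\mathcal Z$ and $t\ge0$,
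\begin{equation}\label{eq:close}
\Phi(t)-\Psi(t)=O(\sqrt\ep),\qquad\Phi(t)-d=O(\sqrt\ep\,t+t^2),\qquad\Phi'(0)=-\ii\sqrt\ep z-\ep a_*\sigma+O(\ep^{3/2}),
\end{equation}
and
\begin{equation}\label{eq:sign}
\Re\Phi(t)-d\le\begin{cases}-\frac12c_0t^3-(\alpha_T-\theta-\lambda^{1/4}\eta)\,\ep t,&t\le1,\\[2pt]-\frac12c_0,&t\ge1.\end{cases}
\end{equation}
The corresponding solution \eqref{eq:phisharp} belongs to $\Ba$ and is spurious.
\end{proposition}

\begin{proof}
Constants may depend on the kernel, $R$ and $\theta$, but not on $z$ or $\lambda$.

\emph{Step 1: the ansatz.} Consider the Banach space of triples $\mathsf x=(\tilde A,\tilde B,\rho)$, where $\tilde A,\tilde B\in\C^n$ and $\rho\in C^1([0,\infty),\C^n)$ with $\rho(0)=0$. The norm is the supremum, over all coordinates and all $t>0$, of
\[
|\tilde A|,\qquad|\tilde B|,\qquad|\rho(t)|,\qquad|\rho'(t)|/t^2 .
\]
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\|\mathsf x\|\le\theta$, put
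\[
A=zA_1+\tilde A,\qquad B=zB_1+\tilde B,\qquad a=a_*\sigma+\sqrt\ep A,
\]
and
\begin{equation}\label{eq:ansatz}
\Phi=\Psi-\chi q+\rho,\qquad q(t)=(\ep a+\ii\sqrt\ep z)t+\tfrac12\sqrt\ep Bt^2 .
\end{equation}
Let $h$ be given by the second formula in \eqref{eq:Phi}.

\emph{Step 2: every such $\Phi$ satisfies \eqref{eq:sign}.} We have $\Re B\ge-2\theta$ and $|\rho(t)|\le\theta\min(t^3,1)$. For large $\lambda$ we also have $\Re a\ge\alpha_T-\theta/2$. For $t\le1$, \eqref{eq:Psi} therefore gives
\[
\Re\Phi(t)-d\le-(c_0-\theta)t^3-(\alpha_T-\theta/2-\lambda^{1/4}\eta)\,\ep t+\theta\sqrt\ep\,t^2 .
\]
Since $2\sqrt\ep\,t^2\le\ep t+t^3$ and $\theta\le c_0/3$, the first case of \eqref{eq:sign} follows. For $t\ge1$ the left-hand side is at most $-c_0+\theta+O(\sqrt\ep)$, which gives the second case.

As $\Im\xi=\lambda^{1/4}\eta\ge\eta$, it follows from \eqref{eq:sign} that both $|h|$ and $|h^0|$ are bounded by
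\[
\mathcal E(s)=\e^{-\alpha_Ts/2}+\e^{-c_0\lambda/2-\eta s}.
\]
The lower bound on $\eta$ gives $\int_0^\infty(1+s)^7\mathcal E(s)\dd s=O(1)$.

\emph{Step 3: expansion of $h$.} By \eqref{eq:ansatz},
\[
h(s)=h^0(s)\exp\Big(-\sqrt\ep\big(As+\tfrac12Bs^2\big)+\ep^{-2}Y(\ep s)\Big),
\]
where $Y(t)=\Psi(t)-d+\frac\ii2\sigma^2t^2+(1-\chi(t))q(t)+\rho(t)$. We have $Y(0)=0$ and $Y'(t)=O(t^2)$ on $[0,\infty)$. Thus $\ep^{-2}Y(\ep s)$ is $O(\ep s^3)$, and its derivative is $O(\ep s^2)$. On the segment joining the exponents of $h(s)$ and $h^0(s)$, the exponential has modulus at most $\mathcal E(s)$. Taylor's formula therefore gives
\begin{align*}
|h-h^0|+|(h-h^0)'|&\le C\sqrt\ep\,(1+s)^4\mathcal E(s),\\
\big|h-h^0+\sqrt\ep\big(As+\tfrac12Bs^2\big)h^0\big|&\le C\ep\,(1+s)^6\mathcal E(s).
\end{align*}
Let $\Gamma=-T\K(h-h^0)$. Since $h(0)=h^0(0)$, \eqref{eq:K1} and \eqref{eq:K2} yield
\begin{equation}\label{eq:Gamma}
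\max_{0\le k\le3}\sup_{t\ge0}|\Gamma^{(k)}(t)|=O(\sqrt\ep),\qquad\Gamma'(0)=-\sqrt\ep\,T\ell_0+O(\ep),\qquad\Gamma''(0)=\sqrt\ep\,T\ell_1+O(\ep).
\end{equation}

\emph{Step 4: the fixed point.} Equation \eqref{eq:Phi} says that $\rho-\chi q=\Gamma$. Define
\begin{align*}
\mathcal N&=\ep^{-1/2}\big(-\Gamma'(0)-q'(0),\ \Gamma''(0)+q''(0)\big),\\
\mathcal M(\mathsf x)&=\Big((\tilde A,\tilde B)-\mathcal L^{-1}\mathcal N,\ \ \Gamma-\chi\cdot\big(\Gamma'(0)t+\tfrac12\Gamma''(0)t^2\big)\Big).
\end{align*}
At a fixed point of $\mathcal M$ we have $\mathcal N=0$ and hence $\rho=\Gamma+\chi q$, so \eqref{eq:Phi} holds. By \eqref{eq:Gamma},
\[
\mathcal N=\mathcal L(A,B)-(\ii z,0)+O(\sqrt\ep)=\mathcal L(\tilde A,\tilde B)+O(\sqrt\ep).
\]
The last component of $\mathcal M(\mathsf x)$ vanishes at $0$, is $O(\sqrt\ep)$, and has derivative $O(\sqrt\ep\,t^2)$. This follows from \eqref{eq:Gamma}, using Taylor's formula for $t\le1$. Thus $\|\mathcal M(\mathsf x)\|\le C\sqrt\ep$ on the whole ball $\|\mathsf x\|\le\theta$.

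We now obtain a contraction from holomorphy, as in \cite{EH}. By Step 2 and dominated convergence, each scalar quantity entering the norm of $\mathcal M(\mathsf x)$ is holomorphic along complex lines in the open ball. Cauchy's estimate shows that $\mathcal M$ has Lipschitz constant at most $2C\sqrt\ep/\theta$ on the ball of radius $\theta/2$. For large $\lambda$ it is a contraction of that ball, and its fixed point has norm $O(\sqrt\ep)$. This and \eqref{eq:ansatz} give \eqref{eq:close}.

The iterates of $\mathcal M$ started at $0$ are holomorphic in $z$ for each $t$, and they converge uniformly. So $\Phi(t)$ is holomorphic in $z$. The function $\Phi=d-T\K h$ is entire because $h$ decays exponentially, and it is bounded on $[0,\infty)$. Hence $\phi^\sharp\in\Ba$.

\emph{Step 5: the solution is spurious.} By \eqref{eq:psi0}, $(d-\Re\Psi(t))/t^3$ has a positive limit as $t\to0$. So there is a fixed $t>0$ with $d-\Re\Psi(2t)>4(d-\Re\Psi(t))$. By \eqref{eq:close}, the same holds for $\Phi$ when $\lambda$ is large. Thus $\phi^\sharp$ violates the second inequality in \eqref{eq:apriori}.
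\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spurious}]
Apply Proposition~\ref{prop:exact} with $f\equiv1$ and $\theta\le\delta$, and let $c=c_0/16$. For $E\ge0$ we have $\Re(zB_1)=(\alpha_*E+\gamma_*\eta)/2>0$, so $z\in\mathcal Z$. This gives (a), and (b) follows from \eqref{eq:sign}. By \eqref{eq:S} and \eqref{eq:Phi},
\[
S[\phi^\sharp]=\ii\lambda^{1/4}\int_0^\infty h(s)\dd s=-\ii\ep^{-1/2}\Phi'(0),
\]
so (c) follows from \eqref{eq:close}. For $E<0$ we use a symmetry. If $\phi$ is a solution at $z$, then $\bar\phi$ is a solution at $-\bar z$, with $S[\bar\phi]=-\overline{S[\phi]}$. Conjugation preserves both admissibility and the violation of \eqref{eq:apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}(a)]
Take $\theta=\min(c_0/3,\alpha_T/2)$, choose $R$ with $R|B_1|<\theta$, and let $c=\min(R/2,c_0/16,\alpha_T/4)$. All the stated $z$ lie in $\mathcal Z$, and $\alpha_T-\theta-\lambda^{1/4}\eta\ge\alpha_T/4$. By \eqref{eq:sign}, the solution of Proposition~\ref{prop:exact} is admissible. The upper bound on $\eta_c$ is Theorem~\ref{thm:unique}(a), which is proved in Section~\ref{sec:unique}.
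\end{proof}

\subsection{\bf The bound on the modulus}
The idea is to average copies of $\psi$ that live on widely separated scales.

\begin{proof}[Proof of Theorem \ref{thm:block}(b)]
For an integer $n$ and a number $Q>1$ to be chosen, let
\[
\Pi_{lm}=\frac{1+\delta_{lm}}{n+1},\qquad\sigma_l=Q^l,\qquad d_l=\frac{\sigma_l^2}{(\Pi\sigma^{-2})_l},\qquad\pi_l=\frac Z{d_l},\qquad f_{lm}=\frac{d_ld_m\Pi_{lm}}Z,
\]
where $Z$ normalises $\pi$. The matrix $\Pi$ is symmetric, stochastic and invertible. So this is a nondegenerate block kernel with $T_{lm}=d_l\Pi_{lm}$, and \eqref{eq:sigma} holds. We have
\[
\Psi_l(t)/d_l=\sum_m\Pi_{lm}\psi(t/Q^m).
\]
We claim that $n$ and $Q$ can be chosen so that $|\Psi(t)|<d$ for all $t>0$.

By \eqref{eq:psi0}, $|\psi(t)|^2=1-\alpha_*t^3/6+O(t^4)$. Together with Lemma~\ref{lem:profile}, this gives $0<t_0<t_1$ and $c_1>0$ such that $|\psi|\le2$ everywhere and
\[
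|\psi|<1\text{ on }(0,t_0],\qquad\Re\psi\le1-c_1\text{ on }[t_0,t_1],\qquad|\psi|\le\tfrac34\text{ on }[t_1,\infty).
\]
Take $Q>t_1/t_0$, and fix $l$ and $t>0$. If none of the numbers $t/Q^m$ lies in $(t_0,t_1)$, the claim follows from the triangle inequality. Otherwise exactly one does, say with index $m$. Let $w=\Pi_{lm}\in[\frac1{n+1},\frac2{n+1}]$, and let $w_-$ and $w_+$ be the sums of $\Pi_{lm'}$ over $m'<m$ and $m'>m$. Then
\[
|\Psi_l(t)|/d_l\le\tfrac34w_-+|w_++w\psi(t/Q^m)|+O(Q^{-2}).
\]
If $w_+\ge1/2$, then $|w_++w\psi|\le w_++w\Re\psi+w^2|\psi|^2/(2w_+)$, so the first two terms sum to at most $1-c_1w+4w^2$. If $w_+<1/2$, they sum to at most $1+w-w_-/4\le7/8+5w/4$. Choosing first $n$ and then $Q$ large proves the claim.

Now let $\Phi$ be the solution used in part (a). For $t\le1$, \eqref{eq:close} and \eqref{eq:sign} give constants $c_2,C>0$, independent of $\lambda$ and $z$, such that
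\[
|\Phi|^2=d^2+2d\Re(\Phi-d)+|\Phi-d|^2\le d^2-(c_2-Ct)(t^3+\ep t).
\]
So $|\Phi|\le d$ on a fixed interval $[0,t_2]$. By the claim, and since $|\Psi(t)|\le\frac34d$ for large $t$, we have $\sup_{t\ge t_2}|\Psi(t)|<d$. As $\Phi-\Psi=O(\sqrt\ep)$ uniformly, the bound $|\Phi|\le d$ holds on $[t_2,\infty)$ for large $\lambda$. Finally, $d_f=\sum_le_ld_l$, so \eqref{eq:phisharp} gives $|\phi^\sharp|\le d_f$.
\end{proof}

\section{\bf Uniqueness: Proof of Theorems \ref{thm:unique} and \ref{thm:sharp}}\label{sec:unique}

Except in the proof of Theorem~\ref{thm:unique}(b), we now take $L=1/\eta$ in \eqref{eq:scale}. Thus
\[
\Im\xi=1,\qquad\ep=\frac1{\lambda\eta^2},\qquad\Lambda:=\sup_xT1(x)=\frac{D_f}{\lambda\eta^4}.
\]
Admissibility means that the exponent in \eqref{eq:h} satisfies $\Re X(s)\le-s$. We suppress the type $x$, and inequalities are meant for every $x$.

\subsection{\bf Estimates for one solution}
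In this subsection and the next we assume that $\Lambda\le9$ and $\ep\le1$. The symbol $\lesssim$ hides absolute constants.

Given an admissible solution, write $X(s)=-as+r(s)$ with $r(0)=r'(0)=0$. By \eqref{eq:bessel} and \eqref{eq:h},
\begin{equation}\label{eq:ar}
a=-\ii\xi+\ep^{-1}TI_0,\qquad r''(s)=TV(\ep s),\qquad V(t)=\int_0^\infty sj(ts)h(s)\dd s .
\end{equation}
Since $|h(s)|\le\e^{-s}$, the function $a$ is bounded, $|r''|\le9$ and $|r'(s)|\le9s$. Put
\[
\alpha=\Re a,\qquad\kappa=\frac\alpha{|a|^2},\qquad p=T|a|^{-2},\qquad P=r''+(r')^2 .
\]
Admissibility at $s=0$ gives $\alpha\ge1$. Hence $p\le T\kappa$ and $p\le\Lambda$.

Let $g$ be a smooth function such that $g,g',g''$ grow at most polynomially. Two integrations by parts against $\e^{-as}$ give
\[
\int_0^\infty gh\dd s=\frac{g(0)}a+\frac1{a^2}\Big(g'(0)+\int_0^\infty(g''+2g'r'+gP)h\dd s\Big).
\]
We apply this to $g=1$ and to $g_t(s)=sj(ts)$. The result is
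\begin{equation}\label{eq:UW}
I_0=\frac1a+\frac W{a^2},\qquad V(t)=\frac{U(t)}{a^2},
\end{equation}
where
\[
W=\int_0^\infty Ph\dd s,\qquad U(t)=1+\int_0^\infty(g_t''+2g_t'r'+g_tP)h\dd s .
\]
By \eqref{eq:bessel}, $|g_t|\le s$, $|g_t'|\le1$ and $|g_t''|\le t$. Using \eqref{eq:ar}, we obtain in turn
\begin{equation}\label{eq:one}
|U(t)|\lesssim1+t,\qquad|r''(s)|\lesssim p(1+s),\qquad|P(s)|\lesssim p(1+s)^3,\qquad|W|\lesssim p .
\end{equation}
Taking real parts in the first equation of \eqref{eq:ar} now gives, with an absolute constant $C_1$,
\begin{equation}\label{eq:real}
T\kappa\le\ep(\alpha-1)+C_1T(p\kappa).
\end{equation}

\subsection{\bf Comparing two solutions}
If $W$ were zero, the equation for $a$ would be the quadratic equation of the dense regime. The next proof adapts the usual uniqueness argument for that equation, which measures differences in the hyperbolic geometry of the half-plane (compare \cite{HRS,AEK}). The work lies in absorbing the remainder $r$.

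\begin{lemma}[Comparison]\label{lem:compare}
There is an absolute constant $\delta_0\in(0,1)$ such that, if $\Lambda\le9$ and $\ep\le\delta_0$, at most one admissible solution satisfies
\begin{equation}\label{eq:H}
T\big((\ep+p)\kappa\big)\le\delta_0\ep .
\end{equation}
\end{lemma}

\begin{proof}
Take two such solutions, and mark the quantities of the second with a hat. If $C_1\delta_0\le1/2$, then \eqref{eq:real} and \eqref{eq:H} give $p\le T\kappa\le\ep(\alpha-1/2)$, and likewise for the second solution. Let $\beta=\sqrt{\alpha\hat\alpha}$, so that $\beta/|a\hat a|=\sqrt{\kappa\hat\kappa}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
T\sqrt{\kappa\hat\kappa}\le\ep\sqrt{(\alpha-\tfrac12)(\hat\alpha-\tfrac12)}\le\ep(\beta-\tfrac12),\qquad T\Big((\ep+p\wedge\hat p)\sqrt{\kappa\hat\kappa}\Big)\le\delta_0\ep .
\end{equation}
Define the finite numbers
\[
M_1=\sup_x\frac{|a-\hat a|}\beta,\qquad M_2=\sup_{x,s}\frac{|r''(s)-\hat r''(s)|}{\ep\beta(1+s)} .
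\]
Both exponents have real part at most $-s$, so $|h-\hat h|\le\e^{-s}|X-\hat X|$. Therefore
\begin{equation}\label{eq:diff}
|h-\hat h|\le\beta(M_1+\ep M_2)(1+s)^3\e^{-s},\qquad|r'-\hat r'|+|P-\hat P|\lesssim\ep\beta M_2(1+s)^3 .
\end{equation}
We will twice use the algebraic identity
\begin{equation}\label{eq:alg}
\frac Y{a^2}-\frac{\hat Y}{\hat a^2}=\frac1{a\hat a}\Big(Y-\hat Y+(\hat a-a)\Big(\frac Ya+\frac{\hat Y}{\hat a}\Big)\Big).
\end{equation}

By \eqref{eq:diff}, $|U(t)-\hat U(t)|\lesssim(1+t)\beta(M_1+\ep M_2)$. Applying \eqref{eq:alg} with $Y=U(t)$ and using \eqref{eq:one}, we get
\[
|V(t)-\hat V(t)|\lesssim(1+t)\sqrt{\kappa\hat\kappa}\,(M_1+\ep M_2).
\]
By \eqref{eq:ar} and \eqref{eq:CS}, this implies $M_2\lesssim M_1+\ep M_2$. For small $\delta_0$ we conclude that $M_2\lesssim M_1$.

Next, write $Ph-\hat P\hat h$ either as $P(h-\hat h)+(P-\hat P)\hat h$ or as $\hat P(h-\hat h)+(P-\hat P)h$. Then \eqref{eq:one} and \eqref{eq:diff} give
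\[
|W-\hat W|\lesssim\beta M_1(\ep+p\wedge\hat p).
\]
Also $|W/a|\lesssim p/\alpha\le\ep$, and likewise $|\hat W/\hat a|\lesssim\ep$. From \eqref{eq:UW} and \eqref{eq:alg} with $Y=W$, we obtain
\[
|I_0-\hat I_0|\le M_1\sqrt{\kappa\hat\kappa}\,\big(1+C(\ep+p\wedge\hat p)\big)
\]
with an absolute constant $C$. For small $\delta_0$, \eqref{eq:ar} and \eqref{eq:CS} then yield
\[
|a-\hat a|\le M_1\big(\beta-\tfrac12+C\delta_0\big)\le M_1\big(\beta-\tfrac14\big).
\]
Since $\beta$ is bounded, this forces $M_1=0$, and hence $M_2=0$. So $h=\hat h$, and the two solutions agree by \eqref{eq:scaled}.
\end{proof}

\subsection{\bf General kernels}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
(a) Choose $C_0$ with $C_0^{-4}\le\min(\delta_0/3,1/(2C_1))$. The hypothesis says that $\Lambda\le C_0^{-4}$.

Suppose first that $\ep>\Lambda$, that is, $\eta^2>D_f$. Here the classical contraction argument applies. For two admissible solutions let $M=\sup_{x,s}|X(s)-\hat X(s)|/s$. By \eqref{eq:h} and $|j|\le1$, $M$ is finite and
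\[
M\le\frac\Lambda\ep\sup_x\int_0^\infty|h-\hat h|\dd s\le\frac\Lambda\ep M .
\]
Hence $M=0$.

Now suppose that $\ep\le\Lambda$, so that $\ep\le\delta_0$. Since $C_1p\le C_1\Lambda\le1/2$, inequality \eqref{eq:real} gives $p\le T\kappa\le2\ep\alpha$. Thus $(\ep+p)\kappa\le3\ep\alpha\kappa\le3\ep$, and so $T((\ep+p)\kappa)\le3\Lambda\ep\le\delta_0\ep$. Every admissible solution therefore satisfies \eqref{eq:H}, and Lemma~\ref{lem:compare} applies.

(b) Take $L=1$, and let $\Delta$ be the difference of two admissible solutions. By \eqref{eq:scaled} and admissibility,
\[
\Delta=-T_f\K(h-\hat h),\qquad|h_x(s)-\hat h_x(s)|\le\lambda\e^{-\eta s}|\Delta(x,s/\lambda)|,\qquad|\Delta(x,u)|\le2D_fu/\eta .
\]
So $h-\hat h$ belongs to $L^2(\mu_w\otimes\mathrm ds/s)$, on which $\K$ is an isometry. In the norm of this space, $\|\Delta\|$ is finite and
\[
\|\Delta\|\le\|T_f\|\,\|h-\hat h\|\le\lambda\|T_f\|\,\|\e^{-\lambda\eta u}\Delta\|\le\|\e^{-\lambda\eta u}\Delta\| .
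\]
Hence $\Delta=0$ almost everywhere, and then everywhere by the equation.
\end{proof}

\subsection{\bf The exact constant}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The lower bound follows from Theorem~\ref{thm:spurious}(b). Suppose that the upper bound fails. Then there are $\delta>0$, a sequence $\lambda\to\infty$, and points $z$ with bounded real parts and $\lambda^{1/4}\eta\ge\alpha_*+\delta$, at each of which there are two admissible solutions. By Theorem~\ref{thm:unique}(a), $\lambda^{1/4}\eta\le C_0$.

Since $f\equiv1$, solutions do not depend on $x$, and $T$ is multiplication by $\Lambda=1/(\lambda\eta^4)\le0.59^{-4}<9$. Along a subsequence,
\[
\Lambda\to\varsigma^4\ \text{ with }\ 0<\varsigma\le\frac1{\alpha_*+\delta},\qquad\ep\to0,\qquad\ep\xi=\frac z{\lambda\eta^3}\to0 .
\]

We claim that $|a|\to\infty$ for any choice of admissible solutions along this sequence. If not, pass to a further subsequence on which $a\to a_\infty$ and $-r''(0)=-\Lambda I_1\to b$. By \eqref{eq:ar} and $|j'|\le1$, we have $|r'''|\le18\ep$. So $h$ converges pointwise to $h_\infty(s)=\e^{-a_\infty s-bs^2/2}$, and all these functions are dominated by $\e^{-s}$. Since $\Lambda I_0=\ep(a+\ii\xi)\to0$, we obtain
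\[
\int_0^\infty h_\infty\dd s=0,\qquad b=-\varsigma^4\int_0^\infty sh_\infty\dd s .
\]
It follows that $1=\int_0^\infty(a_\infty+bs)h_\infty\dd s=-b^2/\varsigma^4$, so $b=\pm\ii\varsigma^2$. Therefore $a_\infty/\varsigma$ or its conjugate is a zero of $F$. Its real part is at least $1/\varsigma>\alpha_*$, which contradicts the definition of $\alpha_*$. This proves the claim.

Consequently $p=\Lambda/|a|^2\to0$. For large $\lambda$, \eqref{eq:real} then gives $p\alpha=\Lambda\kappa\le2\ep\alpha$, that is, $p\le2\ep$. Hence
\[
T\big((\ep+p)\kappa\big)\le\frac{27\ep}{|a|}=o(\ep).
\]
Both solutions thus satisfy \eqref{eq:H} for large $\lambda$. By Lemma~\ref{lem:compare} they coincide, a contradiction.
\end{proof}

\section{\bf Appendix}

The zeros of $\erfc$ are classical and are tabulated in \cite{FCC}. We derive the bounds we need directly, so that the proofs do not rest on a numerical table.

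\begin{lemma}[The extreme zero]\label{lem:zero}
The function $F$ in \eqref{eq:F} has exactly one zero $a_*=\alpha_*-\ii\gamma_*$ with real part larger than $0.55$. The number $-a_*^2$ lies in the rectangle
\[
\mathcal R=\{\omega_1+\ii\omega_2:\ 10.5\le\omega_1\le11.21,\ \ 4.04\le\omega_2\le4.55\},
\]
and $0.59\le\alpha_*\le0.7$, $\ 3.29\le\gamma_*\le3.42$, $\ |a_*|\le3.48$.
\end{lemma}

\begin{proof}
Consider the entire function
\[
M(q)=\int_0^\infty\e^{-qy-y^2/2}\dd y=\e^{q^2/2}\Big(\sqrt{\pi/2}-q\int_0^1\e^{-q^2y^2/2}\dd y\Big)=\sqrt{\pi/2}\,\e^{q^2/2}\erfc(q/\sqrt2).
\]
Let $\mathsf Z$ be a standard Gaussian variable. For $\Re q>0$ we have $M(q)=\E[(q+\ii\mathsf Z)^{-1}]=\E[q/(q^2+\mathsf Z^2)]$, which has positive real part. The real part of $M$ is positive on the imaginary axis as well.

\emph{Step 1: a fixed point equation for the zeros.} Write $a=\alpha-\ii\gamma$ with $\alpha>0$, and put $q=\e^{\ii\pi/4}(\gamma+\ii\alpha)$. Rotating the contour for real $a$ and continuing analytically gives $F(a)=\e^{-\ii\pi/4}M(-q)$.

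Suppose that $F(a)=0$. Then $\Re q>0$, that is, $\gamma>\alpha$. So $\omega=-a^2$ has real part $\omega_1=\gamma^2-\alpha^2>0$ and imaginary part $\omega_2=2\alpha\gamma>0$. Also $q^2=\ii\omega$ and $\pi/4<\arg q<\pi/2$. If $\omega_1\le\pi$, then $q\e^{-q^2y^2/2}$ has positive real part for all $y\in[0,1]$, and so $M(-q)\ne0$. Hence $\omega_1>\pi$. Moreover, integration by parts gives $\int_0^\infty s\e^{-as-\ii s^2/2}\dd s=-\ii$, which implies $\alpha\le1$.

Since $M(q)+M(-q)=\sqrt{2\pi}\,\e^{q^2/2}$, for $\gamma>\alpha>0$ the equation $F(a)=0$ is equivalent to
\[
\Theta(\omega):=\E\Big[\frac\omega{\omega-\ii\mathsf Z^2}\Big]=\sqrt{2\pi\omega}\;\e^{\ii\pi/4+\ii\omega/2}.
\]
With principal logarithms, this holds if and only if, for some integer $k$,
\begin{equation}\label{eq:omega}
\omega=(4k-\tfrac12)\pi+\ii\log(2\pi\omega)-2\ii\log\Theta(\omega).
\end{equation}
The real and imaginary parts of \eqref{eq:omega} read
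\[
\omega_1=(4k-\tfrac12)\pi-\arg\omega+2\arg\Theta,\qquad\omega_2=\log(2\pi|\omega|)-2\log|\Theta| .
\]
From the definition of $\Theta$ we have $0\le\arg\Theta\le\arg\omega+\pi/2$ and $|\Theta-1|\le1/\omega_1$. In particular, $|\log\Theta|\le1/(\omega_1-1)$. If $k\le0$, then $\omega_1\le\pi$, which was excluded. So $k\ge1$ and $\omega_1\ge(4k-1)\pi$.

\emph{Step 2: the case $k\ge2$.} Here $\gamma^2\ge\omega_1\ge7\pi$, so $\gamma\ge4.68$ and $2|\log\Theta|\le0.1$. Therefore
\[
\alpha=\frac{\omega_2}{2\gamma}\le\frac{\log(2\pi(\gamma^2+1))+0.1}{2\gamma}<0.55,
\]
because the last fraction is decreasing for $\gamma\ge4.68$.

\emph{Step 3: the case $k=1$.} From $\omega_1\ge3\pi$ we get $2|\log\Theta|\le0.238$. This gives, in turn,
\[
\omega_1\le11.24,\qquad|\omega|=\omega_1+2\alpha^2\le13.24,\qquad\omega_2\le4.66,\qquad\arg\omega\le\frac{\omega_2}{\omega_1}\le0.495,\qquad\omega_1\ge10.5 .
\]
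Now $2|\log\Theta|\le0.211$, and a second pass gives
\[
\omega_1<11.21,\qquad\omega_2\ge3.97,\qquad11.22\le|\omega|\le12.15,\qquad4.04<\omega_2<4.55 .
\]
So $\omega\in\mathcal R$.

Conversely, on $\mathcal R$ we have $\arg\omega\le0.44$, $\ 2|\log\Theta|\le0.211$ and $11.25\le|\omega|\le12.1$. The right-hand side of \eqref{eq:omega} with $k=1$ is therefore a holomorphic map of $\mathcal R$ into its interior. Deforming it linearly to a constant map and using the argument principle shows that it has exactly one fixed point. Thus there is exactly one zero with $k=1$. For this zero, the relations $|a|^2=|\omega|$, $\gamma^2=(|\omega|+\omega_1)/2$ and $\alpha=\omega_2/(2\gamma)$ give the stated bounds.
\end{proof}

\end{document}
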